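\documentclass[11pt,a4paper]{article}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\hgt}{ht}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}

\title{Approachability without Waiting in Stochastic Games with Vector Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blackwell's strategy for a repeated game with vector costs consults nothing but the current average cost. Its counterparts for stochastic games usually freeze a policy for long periods. Kalathil, Borkar and Jain proposed to avoid this `waiting' by restricting attention to Stackelberg games with a recurrence property. We show that waiting is never necessary. In every finite stochastic game, every almost surely approachable closed set is approachable by a strategy that depends only on the date, the current state and the average cost. Approachability from all states is equivalent to the existence of a bounded Lyapunov function of these three variables. For an arbitrary closed target, such strategies guarantee the optimal probability of approach to within any $\epsilon>0$. We also show that the date can be dropped if the target is convex or the game is uni-chain, but not in general, and that the nearest-point rule proposed earlier for non-convex targets can fail.
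\end{abstract}

\section{Introduction}

A controller is often judged by several long-run averages at once. A data center, for instance, has to meet targets for energy use, delay and rejected jobs under a demand that it does not choose. Blackwell \cite{Bl} formalized such requirements by asking that the average vector cost converge to a given set against every adversary. His strategy for repeated games is a feedback law: find a point of the target nearest to the current average, and play optimally in the scalar game obtained by projecting the costs on that direction. By the theorems of Hou \cite{Hou} and Spinat \cite{Sp}, every approachable closed set has a subset to which this rule applies. Thus the average cost is all that the agent needs to remember.

In a stochastic game the actions also move a state, and a policy delivers its long-run cost only after it has been followed for some time. Shimkin and Shwartz \cite{SS} therefore revise the policy only at returns to a fixed recurrent state. Milman \cite{Mi} works under weaker assumptions and revises it at the ends of longer and longer windows. Other work treats particular classes of games and targets. Examples are convex sets approached in expectation in generalized quitting games \cite{FLP}, and conjunctions of mean-payoff constraints under perfect information \cite{CD}.

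Kalathil, Borkar and Jain \cite{KBJ} identified this waiting as an obstacle to computation and to learning. They sought a strategy of Blackwell's kind, recomputed at each stage from the state and the average cost. For this they assumed that the adversary moves second and that stationary policies induce irreducible, or uni-chain, Markov chains. They stated a characterization for convex targets and a sufficient condition for other targets, and left open even the case of switching-controller games.

We ask whether approachability always implies approachability by feedback. This does not follow from general principles. Once the date and the average are added to the state, the game is played on an infinite graph. On such graphs, even the objective of visiting a set infinitely often can require memory beyond the current vertex and the date \cite{KMST}. Mayr and Munday \cite{MM} showed that the date and the accumulated reward suffice for a scalar mean-payoff threshold in countable Markov decision processes, where there is no adversary.

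Our contributions are: (i) a positive answer for all finite stochastic games and all closed sets, together with a necessary and sufficient Lyapunov condition; (ii) feedback laws that do not use the date, for convex sets in all games and for all closed sets in uni-chain games; and (iii) examples showing that the date is needed in general, and that the strategy in \cite[Theorem 3(ii)]{KBJ} need not approach a non-convex target. Result (i) is an analogue for games of the theorem that asymptotic controllability implies feedback stabilization \cite{CLSS}.

Section 2 describes the model. Section 3 proves the main theorem. Section 4 studies the role of the date, and Section 5 lists some remaining questions.

\section{Preliminaries}

The game has a finite state space $\cS$, a finite action space $\cA=\cA^1\times\cA^2$, a transition kernel $p(\cdot|s,a)$ and a cost $c:\cS\times\cA\to\cX$, where $\cX$ is the closed unit ball of $\R^K$. At date $n\geq0$ the state is $s_n$, and the agents, who know the past, simultaneously choose $a_n=(a^1_n,a^2_n)$. Then $s_{n+1}$ is drawn from $p(\cdot|s_n,a_n)$ and the average cost becomes
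\begin{equation}\label{avg}
x_{n+1}=x_n+\frac{c(s_n,a_n)-x_n}{n+1},\qquad x_0=0 .
\end{equation}
We call $z_n=(n,s_n,x_n)$ the \emph{position}. We shall also start the recursion from an arbitrary position $z=(n,s,x)$ with $x\in\cX$. Only countably many positions are reachable from a given one, so no questions of measurability arise.

The target $D$ is a nonempty closed set, which we may take to lie in $\cX$. Write $d_D$ for the distance to $D$, and let $\cE$ be the event $\{d_D(x_n)\to0\}$. This event is unaffected by the starting date, the starting average, or finitely many costs.

\begin{definition}[Approachable Set]
$D$ is approachable from $s$ if agent 1 has a behavioral strategy under which, starting from $s$, the event $\cE$ has probability one against every strategy of agent 2. It is approachable if this holds for every $s$.
\end{definition}

This is the notion used in \cite{KBJ}. It requires no rate of convergence uniform in the adversary's strategy.

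\begin{definition}[Feedback]
A feedback strategy chooses $a^1_n$ with a law $\pi(\cdot|n,s_n,x_n)$. It is stationary if this law does not depend on $n$.
\end{definition}

\begin{remark}
A Stackelberg game fits the model if agent 2's action is taken to be his reply map $\cA^1\to\cA^2$. A feedback strategy uses only realized costs, so it can be played in the original Stackelberg game. State-dependent action sets are obtained by duplicating actions.
\end{remark}

We write $\val[\cdot]$ for the value of a matrix game indexed by $a=(a^1,a^2)$ in which agent 1 \emph{maximizes}. For a function $f$ of the position, $\E_af(z')$ is its expectation one stage after $z$ under the action pair $a$. The letter $C$ denotes constants that depend only on the game and may change from line to line.

Every bounded Borel payoff on plays defines a game with a value \cite{Ma98,MS98}. Let $w(s)$ be the value from $s$ for the payoff $1_\cE$, that is, the supremum of the probabilities of approach that agent 1 can guarantee.

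For a scalar reward $r$ on $\cS\times\cA$ and $\beta\in(0,1]$, the discounted value $v=v_\beta[r]$ is the unique solution of
\begin{equation}\label{disc}
(1+\beta)v(s)=\val\Big[\beta r(s,a)+\sum_{s'}p(s'|s,a)v(s')\Big].
\end{equation}
It is monotone and positively homogeneous in $r$ and commutes with the addition of constants. It has a limit $v_0[r]$ as $\beta\downarrow0$ \cite{BK}. Moreover, there are $C_0\geq1$ and $\alpha\in(0,1]$ such that
\begin{equation}\label{rate}
\|v_\beta[r]-v_0[r]\|_\infty\leq C_0\beta^\alpha\|r\|_\infty\quad\text{for all $r$ and $\beta$.}
\end{equation}
Indeed, the supremum of the left side over $\|r\|_\infty\leq1$ tends to zero, because the maps $v_\beta$ are $1$-Lipschitz. By the Tarski--Seidenberg theorem it is a bounded semialgebraic function of $\beta$, so it is $O(\beta^\alpha)$ for some $\alpha>0$.

Let $\cL$ be the set of $1$-Lipschitz functions $\ell:\cX\to[0,1]$. A \emph{gauge} is an $\ell\in\cL$ that is positive outside $D$. For every nonnegative Lipschitz function $\ell$,
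\begin{equation}\label{slow}
\sum_m\frac{\ell(x_m)}{m+1}<\infty\quad\Longrightarrow\quad \ell(x_m)\to0 .
\end{equation}
This holds because $|x_{m+1}-x_m|\leq2/(m+1)$. If $\ell(x_n)\geq\epsilon$, then $\ell(x_m)\geq\epsilon/2$ on an interval $[n,(1+\epsilon')n]$, with $\epsilon'>0$ independent of $n$. For a gauge, the conclusion of \eqref{slow} implies $\cE$.

\section{Conditions for Approachability of Closed Sets}

For $\ell\in\cL$ and a play started at date $n$, define the accumulated penalty
\[\Lambda_N=\sum_{n\leq m<N}\frac{\ell(x_m)}{m+1}.\]
The value from $z$ of the finite game with payoff $e^{-\Lambda_N}$ decreases, as $N\to\infty$, to a limit $F_\ell(z)$. This limit satisfies
\begin{equation}\label{dp}
F_\ell(z)=e^{-\ell(x)/(n+1)}\val\big[\E_aF_\ell(z')\big],\qquad z=(n,s,x).
\end{equation}
The following theorem is our main result. It assumes nothing about the kernel or the shape of $D$.

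\begin{theorem}\label{main}
(i) (Strategy for Approachability) There is a feedback strategy that approaches $D$ from every state from which $D$ is approachable.

(ii) (Necessary and Sufficient Condition) $D$ is approachable if and only if there are a gauge $\ell$ and a bounded function $V$ of the position such that
\begin{equation}\label{lyap}
\val\big[\E_aV(z')\big]\geq V(z)+\frac{\ell(x)}{n+1}\quad\text{for all }z=(n,s,x).
\end{equation}

(iii) (Optimal Probability of Approach) For every $\epsilon>0$ there is a gauge $\ell$ with $F_\ell(n,s,x)\geq w(s)-\epsilon$ at all positions. Any feedback that is optimal in the matrix games \eqref{dp} gives $\cE$ probability at least $w(s)-\epsilon$, from every position $(n,s,x)$ and against every strategy.
\end{theorem}

The proof introduces the penalty gradually while keeping the requirement $\cE$. Let $G_\ell(z)$ be the value from $z$ for the payoff
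\[J_\ell=1_\cE\,e^{-\Lambda_\infty},\]
so that $G_0(n,s,x)=w(s)$. Changing the starting average by $y$ changes $x_m$ by $(n/m)y$ for $m>n$, and hence changes the penalty by at most $|y|$. Thus $F_\ell$ and $G_\ell$ are $1$-Lipschitz in $x$.

We shall show that a sufficiently light additional penalty hardly changes $G_\ell$, uniformly over positions. The difficulty is uniformity in the date. For this we need to know that a late start, when the steps in \eqref{avg} are small, is essentially no worse for agent 1 than an earlier one.

We first compare two constant step sizes. Put $e(s,a)=(1,c(s,a))\in\R^{1+K}$, so that $|e|\leq2$. Let $f:\cS\times\R^{1+K}\to[0,1]$ be $1$-Lipschitz in its second argument, and let $\gamma\in(0,1]$. Consider the game in which each stage adds $\gamma e(s,a)$ to a vector $X$. Before each stage, with probability $\gamma/(1+\gamma)$, the game stops and agent 1 receives $f(s,X)$. Its value $u=R_\gamma f$ is the unique bounded solution of
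\begin{equation}\label{res}
(1+\gamma)u(s,X)=\gamma f(s,X)+\val\Big[\sum_{s'}p(s'|s,a)\,u\big(s',X+\gamma e(s,a)\big)\Big].
\end{equation}
It is again $1$-Lipschitz with values in $[0,1]$. The number $N$ of stages played is geometric, with
\begin{equation}\label{geom}
\E N=1/\gamma,\qquad \E N^2\leq3/\gamma^2 .
\end{equation}

\begin{proposition}\label{steps}
Let $\kappa=\alpha/(4|\cS|+1)$. For all such $f$ and all $\gamma,\gamma'\in(0,1]$,
\[\|R_\gamma f-R_{\gamma'}f\|_\infty\leq C\max(\gamma,\gamma')^\kappa .\]
\end{proposition}

The proof doubles the variables and compares with a discounted problem, as in error estimates for homogenization \cite{CI}. Without recurrence, different states can have very different values. We deal with this by sorting the states into two groups separated by a gap.

\begin{proof}
Put $u=R_\gamma f$, $u'=R_{\gamma'}f$, $\bar\gamma=\max(\gamma,\gamma')$ and $\delta=\bar\gamma^\kappa$. We may assume $\delta<1$. Let $\Phi^*$ be the supremum over $(s,X,Y)$ of
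\[\Phi_s(X,Y)=u(s,X)-u'(s,Y)-|X-Y|^2/\delta .\]
By symmetry, it suffices to prove $\Phi^*\leq C\delta$. Choose $(\bar s,\bar X,\bar Y)$ attaining $\Phi^*$ to within $\delta^{2|\cS|+1}$. Comparison with $(\bar s,\bar X,\bar X)$ gives $|\bar X-\bar Y|^2/\delta\leq|\bar X-\bar Y|+\delta$, so $|\bar X-\bar Y|\leq2\delta$. Set
\[q=2(\bar X-\bar Y)/\delta,\qquad g_s=\Phi^*-\Phi_s(\bar X,\bar Y).\]
Then $|q|\leq4$ and $0\leq g_s\leq3$.

None of the $|\cS|$ intervals $(\delta^{2j+1},\delta^{2j-1}]$, $1\leq j\leq|\cS|$, contains $g_{\bar s}$. Hence one of them, say $(\delta^2b,b]$, contains no $g_s$. Put $\tau=\delta b$ and $k_s=(g_s+\tau\delta)/2$. Note that $b\leq\delta$ and $\bar\gamma\leq\delta^{2|\cS|}\leq\tau\leq\delta$. We claim that for all $s$ and $Z$,
\begin{equation}\label{quad}
\begin{aligned}
u(s,\bar X+Z)&\leq u(s,\bar X)+k_s+\langle q,Z\rangle+13|Z|^2/b,\\
u'(s,\bar Y+Z)&\geq u'(s,\bar Y)-k_s+\langle q,Z\rangle-13|Z|^2/b .
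\end{aligned}
\end{equation}
If $g_s\leq\delta^2b$, then $g_s\leq k_s$, and \eqref{quad} follows by expanding $\Phi_s(\bar X+Z,\bar Y)\leq\Phi^*$ and $\Phi_s(\bar X,\bar Y+Z)\leq\Phi^*$. If $g_s>b$, it follows from the Lipschitz property and $5|Z|\leq b/2+13|Z|^2/b$.

Let $\beta=\gamma/\tau\leq1$ and add $(\beta-\gamma)u$ to both sides of \eqref{res}. This exhibits $u$ as the value of the game with steps $\gamma e$, stopping probability $\beta/(1+\beta)$ and terminal payoff $(1-\tau)u+\tau f$. By \eqref{geom}, the total displacement $Z$ in that game satisfies $\E|Z|\leq2\tau$ and $\E|Z|^2\leq12\tau^2$. When the game starts at $\bar X$, its terminal payoff is at most
\[(1-\tau)\big(u(s,\bar X)+k_s+\langle q,Z\rangle\big)+\tau f(s,\bar X)+\big\{13|Z|^2/b+\tau|Z|\big\}.\]
The term in braces has expectation at most $C\tau\delta$. Since $\langle q,Z\rangle$ is a sum of stage terms $\beta\tau\langle q,e\rangle$, the remaining terms define the discounted game \eqref{disc} with reward
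\[r(s,a)=(1-\tau)\big(u(s,\bar X)+k_s+\tau\langle q,e(s,a)\rangle\big)+\tau f(s,\bar X).\]
Thus $u(\bar s,\bar X)\leq v_\beta[r](\bar s)+C\tau\delta$. In the same way $u'(\bar s,\bar Y)\geq v_{\gamma'/\tau}[r'](\bar s)-C\tau\delta$, where $r'$ is defined with $u'$, $\bar Y$ and $-k_s$. Both rewards are bounded by $11$.

Put $\Psi=\Phi^*+|\bar X-\bar Y|^2/\delta$. For every $s$ we have $u(s,\bar X)-u'(s,\bar Y)+2k_s=\Psi+\tau\delta$. Hence $r-r'\leq(1-\tau)\Psi+3\tau\delta$. Using \eqref{rate},
\[\Psi-\tau\delta\leq u(\bar s,\bar X)-u'(\bar s,\bar Y)\leq(1-\tau)\Psi+C\tau\delta+C(\bar\gamma/\tau)^\alpha .\]
Therefore $\Phi^*\leq\Psi\leq C\delta+C\bar\gamma^\alpha\delta^{-4|\cS|}\leq C\delta$.
\end{proof}

We next pass to the infinite horizon. We use the following fact from Martin's proof of determinacy \cite{Ma98}, whose proof is recalled in the Appendix. Let $J$ be a Borel payoff with values in $[0,1]$, and let $v>0$ be smaller than its value. Then there is a function $M$ from finite histories to $[0,1]$ such that
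\begin{equation}\label{martin}
M(\emptyset)=v,\qquad M(h)\leq\val\Big[\sum_{s'}p(s'|s(h),a)M(h,a,s')\Big],\qquad \limsup_kM(h_k)\leq J .
\end{equation}
Here $s(h)$ is the last state of $h$. The final inequality holds along \emph{every} play, where $h_k$ denotes its history of length $k$.

\begin{proposition}\label{late}
Let $\eta=\kappa/4$. For all $\ell\in\cL$, all $s,x$ and all $1\leq n\leq n'$,
\[G_\ell(n',s,x)\geq G_\ell(n,s,x)-Cn^{-\eta}.\]
\end{proposition}

\begin{proof}
We may assume $n^{-\eta}\leq1/2$ and $G_\ell(n,s,x)>0$. Fix $0<v<G_\ell(n,s,x)$, and take $M$ as in \eqref{martin} for the payoff $J_\ell$ from $(n,s,x)$. While playing the real game from $(n',s,x)$, agent 1 builds a fictitious play from $(n,s,x)$, which serves as a guide in the sense of \cite{KS}.

\emph{Step 1: The strategy.} To a fictitious history $h$ attach the vector $Y(h)=(n,nx)+\sum e$, where the sum runs along $h$. To the real history attach $X=(n,nx)+\rho\sum e$, where $\rho=n/n'$. Both vectors have the form $(t,ty)$, where $y$ is the current average of the play concerned.

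Agent 1 plays in blocks $i=0,1,\dots$. At the start of block $i$ the real vector is $X_i$, with first coordinate $t_i\geq n$. She holds a fictitious history $h^i$ that ends in the current real state, with $h^0=\emptyset$. Put
\[m_i=t_i^{1-\eta},\qquad P_i=M(h^i)-|X_i-Y(h^i)|/m_i,\]
\[f_i(s',Z)=\sup\big\{\big(M(h)-|Z-Y(h)/m_i|\big)_+:\ h\text{ equals or extends }h^i,\ s(h)=s'\big\},\]
with $\sup\emptyset=0$. The function $f_i$ is $1$-Lipschitz with values in $[0,1]$. A positive supremum is attained, since only histories of bounded length contribute to it.

By \eqref{martin}, agent 1 could make $M$ a submartingale in the fictitious game. Hence
\[R_{1/m_i}f_i\big(s(h^i),Y(h^i)/m_i\big)\geq M(h^i).\]
The Lipschitz property and Proposition \ref{steps} now give
\[R_{\rho/m_i}f_i\big(s(h^i),X_i/m_i\big)\geq P_i-Cm_i^{-\kappa}\geq P_i-Ct_i^{-2\eta}.\]
During block $i$ she plays optimally in this last stopped game, tossing the stopping coin herself.

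Suppose that the block ends in state $s'$. If $f_i(s',X_{i+1}/m_i)>0$, she takes for $h^{i+1}$ a history attaining the supremum. Then $P_{i+1}\geq f_i(s',X_{i+1}/m_i)$, because $m_{i+1}\geq m_i$. Otherwise she gives up. In that case we set $P_j=0$ for $j>i$, and continue the coin tosses so that every $t_j$ is defined. Against any strategy of agent 2,
\begin{equation}\label{sub}
\E P_{i+1}\geq\E P_i-C\,\E t_i^{-2\eta}.
\end{equation}

\emph{Step 2: The errors are summable.} Let $\Delta_i=t_{i+1}-t_i$. By \eqref{geom}, given the past, $\Delta_i$ has mean $m_i$ and second moment at most $3m_i^2$. The Paley--Zygmund inequality shows that $\Delta_i\geq m_i/2$ with conditional probability at least $1/12$. Thus $t_i\to\infty$ almost surely, and the conditional mean of $t_i^{-\eta}-t_{i+1}^{-\eta}$ is at least $t_i^{-2\eta}/C$. With $\xi_i=(\Delta_i+m_i)/t_i$, summation gives
\begin{equation}\label{sum}
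\E\sum_i\xi_i^2\leq6\,\E\sum_it_i^{-2\eta}\leq Cn^{-\eta}.
\end{equation}
Put $P_\infty=\limsup_iP_i$. By \eqref{sub}, \eqref{sum} and Fatou's lemma, $\E P_\infty\geq v-Cn^{-\eta}$.

\emph{Step 3: Comparison of the two plays.} Consider a play with $P_\infty>0$, $t_i\to\infty$ and $\sum\xi_i^2<\infty$. Agent 1 never gives up, so $|X_i-Y(h^i)|$ and $|X_{i+1}-Y(h^{i+1})|$ are both at most $m_i\leq t_i/2$. The date $\tilde t_i$ reached by $h^i$ is therefore at least $t_i/2$. So the $h^i$ increase to an infinite fictitious play, whose payoff is at least $P_\infty$ by \eqref{martin}.

All real and fictitious vectors of block $i$ lie within $C(\Delta_i+m_i)$ of $X_i$. For $y,\tilde y\in\cX$ we have $t|y-\tilde y|\leq2|(t,ty)-(\tilde t,\tilde t\tilde y)|$. Hence all real and fictitious averages of block $i$ lie within $C\xi_i$ of the real average at its start. The fictitious play belongs to $\cE$ and $\xi_i\to0$, so the real play belongs to $\cE$ too.

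Let $\ell_i$ be the value of $\ell$ at the real average at the start of block $i$. Replacing the weights $1/(m+1)$ by $\log((m+1)/m)$ changes each penalty by at most $C/n$. Up to a further error $C\sum\xi_i^2$, the two penalties are then
\[\sum_i\ell_i\log(t_{i+1}/t_i)\qquad\text{and}\qquad\sum_i\ell_i\log(\tilde t_{i+1}/\tilde t_i).\]
Their difference is $\sum\ell_i(b_{i+1}-b_i)$, where $b_i=\log(\tilde t_i/t_i)$. Here $b_0=0$, $|b_{i+1}|\leq2\xi_i$ and $|\ell_{i+1}-\ell_i|\leq C\xi_i$. Summation by parts bounds the difference by $C\sum\xi_i^2$.

The real payoff is thus at least $P_\infty-C/n-C\sum\xi_i^2$. This is also true when $P_\infty=0$. Take expectations, use \eqref{sum}, and let $v\uparrow G_\ell(n,s,x)$.
\end{proof}

We can now add a penalty at small cost. The restarting strategy in the next proof follows the treatment of limsup games in \cite{MS96}.

\begin{proposition}\label{light}
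Let $\varphi=(d_D-\delta)_+$ with $\delta>0$, and suppose that $\ell+\theta\varphi\in\cL$ for all small $\theta\geq0$. Then $G_{\ell+\theta\varphi}\to G_\ell$ as $\theta\downarrow0$, uniformly over all positions.
\end{proposition}

\begin{proof}
As $\theta\downarrow0$, the functions $G^\theta=G_{\ell+\theta\varphi}$ increase to a limit $G^*\leq G_\ell$. We first show that this convergence is uniform. The limit is $1$-Lipschitz in $x$ and satisfies the inequality of Proposition \ref{late}. Hence $G^*(n,\cdot,\cdot)$ converges as $n\to\infty$, pointwise and therefore uniformly.

Given $\epsilon>0$, choose $n_0$ such that $Cn_0^{-\eta}\leq\epsilon$ and $G^*(n,\cdot,\cdot)\leq G^*(n_0,\cdot,\cdot)+\epsilon$ for $n\geq n_0$. By Dini's theorem, for small $\theta$ we have $G^\theta\geq G^*-\epsilon$ at all dates up to $n_0$. For $n>n_0$,
\[G^\theta(n,s,x)\geq G^\theta(n_0,s,x)-\epsilon\geq G^*(n_0,s,x)-2\epsilon\geq G^*(n,s,x)-3\epsilon .\]

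It remains to prove $G_\ell\leq G^*$. Starting from $z=(n,s,x)$, let $T\leq\infty$ be the first date with $\sum_{n\leq m<T}\varphi(x_m)/(m+1)\geq1$. Since $\varphi\leq2$, this sum is at most $3$. Choose $\theta\leq\epsilon$ with $G^\theta\geq G^*-\epsilon$ everywhere, and let agent 2 play $\epsilon$-optimally for the payoff $J_{\ell+\theta\varphi}$. Then every strategy of agent 1 satisfies
\begin{equation}\label{phase}
\E\big[1_{\{T=\infty\}}J_\ell+1_{\{T<\infty\}}e^{-\Lambda_T}G^*(z_T)\big]\leq G^*(z)+6\epsilon ,
\end{equation}
where $\Lambda$ is the penalty for $\ell$. To see this, let her switch at date $T$ to an $\epsilon$-optimal strategy for $J_{\ell+\theta\varphi}$ from $z_T$. This does not change the left side. Her expected payoff $J_{\ell+\theta\varphi}$ is then at least the left side minus $3\theta+2\epsilon$, and it is at most $G^*(z)+\epsilon$.

Let agent 2 restart this construction at $T_1=T$ with $\epsilon/2$, at the resulting date $T_2$ with $\epsilon/4$, and so on. Iterating \eqref{phase} gives $\E[1_{\{T_k=\infty\}}J_\ell]\leq G^*(z)+12\epsilon$ for all $k$. On $\cE$ we have $\varphi(x_m)=0$ eventually, so some $T_k$ is infinite. Outside $\cE$ the payoff is zero. Letting $k\to\infty$ yields $G_\ell(z)\leq G^*(z)+12\epsilon$.
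\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(iii) Start from $\ell_0=0$ and put $\ell_j=\ell_{j-1}+\theta_j(d_D-1/j)_+$. By Proposition \ref{light}, we can choose $0<\theta_j\leq2^{-j-1}$ so that $G_{\ell_j}\geq G_{\ell_{j-1}}-\epsilon2^{-j}$ everywhere. The $\ell_j$ lie in $\cL$ and converge uniformly to a gauge $\ell$.

For each $N$, the finite game with payoff $e^{-\Lambda_N}$, computed with $\ell_j$, has value at least $G_{\ell_j}(z)\geq w(s)-\epsilon$. Letting $j\to\infty$ and then $N\to\infty$ gives $F_\ell(z)\geq w(s)-\epsilon$. Under a feedback that is optimal in \eqref{dp}, $e^{-\Lambda_m}F_\ell(z_m)$ is a submartingale. Hence
\[\mathbb{P}(\Lambda_\infty<\infty)\geq\E e^{-\Lambda_\infty}\geq F_\ell(z),\]
and \eqref{slow} proves the claim.

(ii) Suppose that \eqref{lyap} holds. A feedback that is optimal in these matrix games ensures $\E\Lambda_\infty\leq2\|V\|_\infty$, so it approaches $D$ by \eqref{slow}. Conversely, if $D$ is approachable then $w\equiv1$, and (iii) provides a gauge with $F_\ell\geq1/2$. By \eqref{dp} and $e^t\geq1+t$, the function $V=2F_\ell$ satisfies \eqref{lyap}.

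(i) Let $\cS^*$ be the set of states from which $D$ is approachable. Call $a^1$ \emph{safe} at $s\in\cS^*$ if $p(\cS^*|s,a^1,a^2)=1$ for all $a^2$. An approaching strategy still approaches $D$ after any history that has positive probability against some strategy of agent 2. It therefore uses only safe actions at such histories. So $D$ is approachable from all states of the game restricted to $\cS^*$ and to safe actions. The proof of (ii), applied to that game, gives the feedback.
\end{proof}

\section{Extensions}

We now examine when the date can be dropped, so that the feedback has exactly the form sought in \cite{KBJ}.

\subsection{Convex Sets in General Games}

Let $D$ be convex. For $x\in\cX\setminus D$, let $P_D(x)$ be the projection of $x$ on $D$, and put
\[\lambda(x)=\frac{P_D(x)-x}{d_D(x)},\qquad\beta(x)=\Big(\frac{d_D(x)}{2C_0}\Big)^{1/\alpha}.\]
Part (i) below is the half-space condition familiar from \cite{SS,Mi}. The point of the theorem is part (ii). The idea of varying the discount rate during play is due to Mertens and Neyman \cite{MN}.

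\begin{theorem}\label{convex}
(i) (Necessary and Sufficient Condition) A closed convex set $D$ is approachable if and only if $v_0[\langle\lambda(x),c\rangle](s)\geq\langle\lambda(x),P_D(x)\rangle$ for all $s\in\cS$ and $x\in\cX\setminus D$.

(ii) (Strategy for Approachability) In that case the following stationary feedback approaches $D$. If $x_n\notin D$, play an optimal mixed action at $s_n$ in \eqref{disc}, with $r=\langle\lambda(x_n),c\rangle$ and $\beta=\beta(x_n)$. If $x_n\in D$, play arbitrarily.
\end{theorem}

\begin{proof}
An approaching strategy ensures $\liminf_n\langle\lambda(x),x_n\rangle\geq\langle\lambda(x),P_D(x)\rangle$ almost surely. By \cite{MN}, $v_0$ is the value for the lower limit of the average reward. This proves necessity.

Assume the condition, and put $H(s,x)=v_{\beta(x)}[\langle\lambda(x),c\rangle](s)/\beta(x)$. By \eqref{disc} and \eqref{rate}, the prescribed action guarantees
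\[\E\big[\langle\lambda(x),c(s,a)-x\rangle+H(s',x)\big]\geq H(s,x)+d_D(x)/2 .\]
Fix $\delta>0$ and let $\varphi=(d_D-\delta)_+$. This is the distance to a convex set, so $\varphi^2$ has the Lipschitz gradient $-2\varphi\lambda$. Equation \eqref{disc} gives $\|v_\beta[r]-v_{\beta'}[r]\|_\infty\leq2\|r\|_\infty|\beta-\beta'|/\beta$. Hence $\varphi H$, extended by zero on $D$, is bounded and Lipschitz in $x$. For the bounded function $U(z)=\varphi(x)^2-2\varphi(x)H(s,x)/(n+1)$ we obtain
\[\E U(z')\leq U(z)-\frac{\varphi(x)d_D(x)}{n+1}+\frac{C_\delta}{(n+1)^2}.\]
So $\sum_n\varphi(x_n)d_D(x_n)/(n+1)$ has finite expectation. By \eqref{slow}, $\limsup d_D(x_n)\leq\delta$ almost surely. The strategy does not depend on $\delta$, so it approaches $D$.
\end{proof}

In particular this covers switching-controller games. After restriction to safe actions, it also gives a stationary feedback for a convex set that is approachable from only some states.

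\subsection{Non-Convex Sets in Uni-Chain Games}

For a non-convex target, \cite[Theorem 3(ii)]{KBJ} prescribes at each stage an optimal stationary policy for the direction to a nearest point. The adversary can defeat this rule by synchronizing the jumps of the nearest point with the state.

\begin{example}
The state cycles through $0,1,2$ whatever the actions are. Agent 1 chooses $i\in\{1,2\}$ and agent 2 chooses $b\in\{0,1\}$. Up to normalization, the cost is $(2,1)$, $(-1,2)$ or $(-1,-3)$ in state $0$, $1$ or $2$ respectively, plus $b$ in coordinate $3-i$. Let $D$ consist of the vectors with at least one nonpositive coordinate.

A point of $D$ nearest to $x\notin D$ is obtained by setting a smallest coordinate $i$ to zero. The scalar game whose cost is coordinate $i$ has value $0$, and its only optimal stationary policy is to play $i$ always. So the hypotheses of the cited theorem hold, and its rule plays the index of the smaller coordinate.

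Let agent 2 play $b=0,1,1$ in the three states. Under that rule the total cost runs through
\[(m,m)\to(m+2,m+1)\to(m+2,m+3)\to(m+1,m+1),\]
however ties are broken. Hence $x_n\to(1/3,1/3)\notin D$.
\end{example}

A stationary feedback nevertheless exists, even with simultaneous moves.

\begin{assumption}[Uni-chain Game]\label{uni}
Every pair of pure stationary policies induces a Markov chain with one recurrent class.
\end{assumption}

Under this assumption there are Lipschitz maps $\lambda\mapsto c^*(\lambda)\in\R$ and $\lambda\mapsto H_\lambda\in\R^\cS$ such that
\begin{equation}\label{poisson}
c^*(\lambda)+H_\lambda(s)=\val\Big[\langle\lambda,c(s,a)\rangle+\sum_{s'}p(s'|s,a)H_\lambda(s')\Big].
\end{equation}
We recall why. Every matrix $P$ whose row $s$ is a mixture of the rows $p(\cdot|s,a)$ is uni-chain. So $(I-P)H$ is constant only if $H$ is. By compactness, $\operatorname{osc}H\leq C\operatorname{osc}((I-P)H)$ for all such $P$, where $\operatorname{osc}=\max-\min$. This bounds $(v_\beta-v_\beta(s^\circ))/\beta$ for a fixed state $s^\circ$, and a limit point solves \eqref{poisson}. The difference of the values of two matrices is a mixture of the differences of their entries. The same estimate therefore gives the Lipschitz property.

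Call a nonempty compact set $B\subset\cX$ a \emph{Blackwell set} if $c^*(y-x)\geq\langle y-x,y\rangle$ whenever $x\in\cX$ and $y$ is a point of $B$ nearest to $x$. Part (i) of the next theorem extends the criterion of \cite{Hou,Sp}.

\begin{theorem}\label{unichain}
Let Assumption \ref{uni} hold.

(i) (Necessary and Sufficient Condition) $D$ is approachable if and only if it contains a Blackwell set.

(ii) (Strategy for Approachability) In that case $D$ is approachable by a stationary feedback.
\end{theorem}

We correct the choice of the nearest point by a term of order $1/n$, and then replace $n$ by a guess computed from $x_n$. The guess may be wrong most of the time. It is right near each of a sequence of slowly shrinking barriers around the target, and this suffices to confine the average.

\begin{proof}
\emph{Step 1: Necessity.} Take a gauge with $F_\ell\geq1/2$ and the feedback of Theorem \ref{main}(iii). Let $B$ be the set on which the Lipschitz function $\bar F(x)=\limsup_n\max_sF_\ell(n,s,x)$ attains its maximum $F^*$. By equicontinuity, $F_\ell(n,s,x)\leq\bar F(x)+o(1)$ uniformly.

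For $y\in B$, take positions $(n,s,y)$ with $n\to\infty$ and $F_\ell(n,s,y)\to F^*$. Fix $t>0$ and put $n'=\lfloor(1+t)n\rfloor$. Against any strategy, the submartingale property gives
\begin{equation}\label{stay}
F^*\leq\E\big[e^{-\Lambda_{n'}}\bar F(x_{n'})\big]+o(1).
\end{equation}
If $\ell(y)>0$, then $\Lambda_{n'}$ is bounded away from zero, which contradicts \eqref{stay}. So $B\subset D$.

Suppose that $y$ is a point of $B$ nearest to $x$, that $\lambda=y-x$, and that $c^*(\lambda)\leq\langle\lambda,y\rangle-2\epsilon$ with $\epsilon>0$. Let agent 2 play optimally in \eqref{poisson}. By the law of large numbers for martingales, the average cost $\bar c$ between $n$ and $n'$ satisfies $\langle\lambda,\bar c-y\rangle\leq-\epsilon$ with probability tending to one. On this event, with $\theta=1-n/n'$,
\[|x_{n'}-x|^2\leq|\lambda|^2-2\theta\epsilon+4\theta^2 .\]
For small $t$ this places $x_{n'}$ in a fixed compact set disjoint from $B$, which again contradicts \eqref{stay}.

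\emph{Step 2: Corrected aiming.} Now let $B\subset D$ be a Blackwell set, and put $u(x)=d_B(x)^2/2\in[0,2]$. For $y\in B$ and $N>0$ define
\[Q_N(s,x,y)=\tfrac N2|x-y|^2-H_{y-x}(s),\qquad W(n,s,x)=\tfrac1n\min_{y\in B}Q_n(s,x,y).\]
Then $|W-u|\leq C/n$. There is thus a constant $C_1\geq4$ such that $W$ changes by at most $C_1/n$ in the stage played at date $n\geq1$.

To \emph{aim at} $y$ means to play optimally in \eqref{poisson} with $\lambda=y-x$. The \emph{defect} of $y$ at date $n$ is $\zeta=Q_n(s,x,y)-\min_BQ_n(s,x,\cdot)$. Bound $W(z')$ using the same point $y$, and apply \eqref{poisson}. This gives
\[n\big(\E W(z')-W(z)\big)\leq\zeta-|\lambda|^2-\big(c^*(\lambda)-\langle\lambda,y\rangle\big)+C/n .\]
If $\zeta\leq1$, then $|\lambda|^2\leq2u(x)+C/n$, so $y$ is almost a nearest point. By compactness and the Blackwell property, there are constants $\omega_n\to0$ such that
\begin{equation}\label{drift}
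\E W(z')-W(z)\leq\frac{\zeta-2u(x)+\omega_n}{n}\qquad\text{whenever }\zeta\leq1 .
\end{equation}

Let $y_N(s,x)$ minimize $Q_N$. Since $Q_n=\frac nNQ_N-(1-\frac nN)H_{y-x}(s)$, its defect is at most $C|1-n/N|$. Let $y_\infty(s,x)$ maximize $H_{y-x}(s)$ among the nearest points. Its defect is at most $H_{y_n-x}(s)-H_{y_\infty-x}(s)$. All limit points of $y_n$ are nearest points, so for fixed $x$ this defect tends to zero.

\emph{Step 3: Guessing the date.} Let the \emph{height} $\hgt(x)$ be the least $n\geq1$ such that $x$ is an average of $n$ stage costs. Only finitely many points have height below a given bound. Along a play, $\hgt(x_n)\leq n$. Also, $x_m=x_{m'}$ with $1\leq m<m'$ implies $\hgt(x_m)\leq m'-m$. Put $L=16C_1$, and call $x$ \emph{simple} if $u(x)>0$ and $\hgt(x)\leq L/u(x)$.

Put $N_0\equiv1$. For $k\geq1$ we choose a convex, strictly increasing, $1$-Lipschitz function $\rho_k$ on $[0,2]$ with $0\leq\rho_k(u)\leq u^2$, and set $N_k=\rho_k^{-8}$. We require $N_k\geq2N_{k-1}$ and, for all $u\in(0,2]$ and $n\geq N_k(u)/2$:
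\begin{enumerate}
\item[(a)] $\omega_n\leq u/8$, and at every simple point $x$ with $u(x)\geq u/2$ the defect of $y_\infty$ at date $n$ is at most $u/8$;
\item[(b)] distinct points of height at most $2N_{k-1}(u/2)$ are at least $L/(un)$ apart.
\end{enumerate}
For $u$ bounded away from zero, these conditions involve finitely many points and hold for all large $n$. So all the size requirements follow from $\rho_k\leq f$, for a suitable nondecreasing $f:(0,2]\to(0,1]$. The choice $\rho_k(u)=\frac12\int_0^uf$ then works.

The feedback is as follows. If $x$ is simple, if $u(x)=0$, or if $x$ has no finite height, aim at $y_\infty(s,x)$. Otherwise take the least $k\geq1$ with $\hgt(x)\leq2N_k(u(x))$, and aim at $y_N(s,x)$ with $N=N_k(u(x))$.

\emph{Step 4: Convergence.} Fix a strategy of agent 2. The martingale increments of $W(z_n)$ are $O(1/n)$, so their series still converges almost surely after multiplication by $n^{2/5}$. By summation by parts, their sum over any interval starting at $n$ is $o(n^{-2/5})$, uniformly in the interval. Fix a play with this property. Write $u_n=u(x_n)$ and $\chi_n=n^{1/8}\rho_k(u_n)$, so that $\chi_n^8=n/N_k(u_n)$.

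We claim that there is an $n_0$, independent of $k$, with the following property. If $n\geq n_0$, $\chi_n\leq1<\chi_{n+1}$ and $n'=n+\lceil n^{3/4}\rceil$, then $\chi_m\leq2$ on $[n,n']$ and $\chi_{n'}\leq1$.

Put $u=u_n$ and $\Delta=(n'-n)/n$. On $[n,n']$ we have $u_m=u+O(n^{-1/4})$ and hence $\chi_m=1+O(n^{-1/8})$, uniformly in $k$. As $\rho_k(u)\leq u^2$, for large $n$ this yields
\[u\geq\tfrac12n^{-1/16},\qquad\tfrac78u\leq u_m\leq2u,\qquad n\geq\tfrac12N_k(u),\qquad\hgt(x_m)\leq m\leq2N_k(u_m).\]
So at a point $x_m$ that is not simple, the feedback uses an index at most $k$. If the index is $k$, the defect is $O(n^{-1/8})$, which is below $u/8$. At a simple point the defect is at most $u/8$ by (a). In both cases \eqref{drift} bounds the drift by $-3u/(2m)$.

At each remaining date, $L/(2u)<\hgt(x_m)\leq2N_{k-1}(u/2)$. Any two such dates differ by at least $L/(2u)$. For equal points this follows from the lower bound on the height. For distinct points it follows from (b), since each step has length at most $2/n$. There are thus at most $1+u(n'-n)/(8C_1)$ such dates, and each has drift at most $C_1/n$. Adding the drifts and the martingale increments, we get for large $n$
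\[u_{n'}\leq u-\tfrac54u\Delta+o(n^{-2/5})\leq(1-\Delta)u,\]
because $u\Delta\geq\frac12n^{-5/16}$. By convexity, $\chi_{n'}\leq(1+\Delta)^{1/8}(1-\Delta)\chi_n\leq1$. This proves the claim.

Since $N_k\geq2^k$, we can choose $k$ with $\chi_{n_0}\leq1$. The claim gives $\chi_n\leq2$ for all $n\geq n_0$. Hence $\rho_k(u_n)\to0$, and so $u_n\to0$.
\end{proof}

\begin{remark}
This stationary feedback depends on the exact value of $x_n$, and we regard it as an existence result. When the date is available, one can simply aim at $y_n(s_n,x_n)$, for which \eqref{drift} holds with $\zeta=0$.
\end{remark}

\subsection{A Game in Which the Date Is Needed}

Consider the following variant of the Big Match \cite{BF}, with $K=1$ and states $0,1,2,3$. In states $0$ and $1$ the cost is $0$ and $1$ respectively, and agent 2 decides whether to stay or to move to the next state. In state $2$ he chooses the cost $b\in\{0,1\}$, while agent 1 chooses whether to stay or to quit. Quitting leads to state $0$ if $b=0$ and to state $3$ if $b=1$. State $3$ is absorbing, with cost $0$. Let $D_\delta=[0,\delta]\cup\{1\}$.

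\begin{proposition}\label{clock}
(i) $D_\delta$ is approachable for every $\delta\in(0,1/2]$.

(ii) No stationary feedback approaches $D_{1/2}$ from state $0$.

(iii) For the target $D_0$ one has $w(0)=0$.
\end{proposition}

\begin{proof}
(i) In state $2$, quit with probability $\delta y_n$, where $y_n=(x_n-\delta)_+/(n+1)$. Let $A=1+2/\delta$. Put $U=A+1$ in states $0$ and $1$, $U=A+(x-\delta)_+^2$ in state $2$, and $U=0$ in state $3$. A stage played outside state $2$ does not increase $U$. In state $2$, up to an error $(n+1)^{-2}$, the drift is at most $2y_n-\delta Ay_n$ if $b=1$, and at most $-2\delta y_n+\delta y_n$ if $b=0$. Both bounds equal $-\delta y_n$.

So the sum of $y_n$ over the dates spent in state $2$ has finite expectation. Almost surely there are finitely many quits, and the state is eventually constant. If the final state is $2$, then \eqref{slow} gives $(x_n-\delta)_+\to0$. Otherwise $x_n$ tends to $0$ or $1$.

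(ii) Let $q(x)$ be the quitting probability, and let $I$ be the set of rationals in $(2/3,3/4]$.

Suppose first that $\prod_{x\in I}(1-q(x))>0$. Agent 2 spends four stages in state $0$ and nine in state $1$, and then repeats $1,1,0$. While the play remains in state $2$, we have $x_n=2/3+j/(3n)$ with $j\in\{1,2,3\}$. These values lie in $I$, and each occurs at most three times. With positive probability agent 1 never quits, and then $x_n\to2/3$.

Suppose next that the product is zero. Given $\epsilon>0$, choose a finite set $I'\subset I$ over which it is at most $\epsilon$. Agent 2 leaves state $0$ when the average is below $1/2$. He leaves state $1$ when the average exceeds $3/4$ and the total cost is divisible by all numerators of points of $I'$. He then plays $b=0$. Unless agent 1 quits, the average passes through every point of $I'$. So the play returns to state $0$ with probability at least $1-\epsilon$. He repeats this with $\epsilon=2^{-k-1}$ in round $k\geq1$. With probability at least $1/2$, the average crosses $[1/2,3/4]$ infinitely often.

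(iii) Agent 2 makes the average cross $[1/2,3/4]$ before each visit to state $2$. During the $k$th visit he plays $b=1$ independently with probability $\epsilon2^{-k}$. State $3$ is then reached with probability at most $\epsilon$. Otherwise, almost surely, either there are infinitely many crossings or $x_n\to\epsilon2^{-k}$ for some $k$.
\end{proof}

\begin{remark}
Parts (i) and (iii) show that every closed neighborhood of a set can be approachable when the set itself is not. Strategies for shrinking neighborhoods therefore cannot simply be concatenated. This is why the factor $1_\cE$ is kept in $G_\ell$ throughout Section 3.
\end{remark}

\section{Conclusion}

The date, the state and the average cost suffice for almost sure approachability in every finite stochastic game. Neither an order of moves nor a recurrence property is needed. The date is superfluous if the target is convex or the game is uni-chain, and it can be indispensable otherwise.

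Our strategies use the transition kernel, and the gauge of Theorem \ref{main} comes from a compactness argument. It would be useful to compute a gauge, and to learn the solution of \eqref{dp} when the kernel is unknown. We also do not know whether the date can be dropped in all Stackelberg games.

\section*{Appendix}

We prove \eqref{martin}, following Martin \cite{Ma98}. Consider a game of perfect information that starts at level $v_0=v$. At a history $h_k$ with level $v_k$, player I announces a function $\phi:\cA\times\cS\to[0,1]$ such that
\[\val\Big[\sum_{s'}p(s'|s(h_k),a)\phi(a,s')\Big]\geq v_k.\]
Player II selects an outcome $o=(a,s')$. The history becomes $(h_k,o)$ and the level becomes $v_{k+1}=\phi(o)$. Player I wins if $\limsup v_k\leq J$. Borel games of perfect information are determined, for arbitrary sets of moves \cite{Ma85}. If I has a winning strategy, let $M(h)$ be the level reached when II selects the outcomes in $h$. This function satisfies \eqref{martin}.

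Suppose that II has a winning strategy. It never leads to level $0$, since I could then announce $0$ forever. At a node consistent with this strategy, let $\psi(o)$ be the infimum of $\phi(o)$ over the legal announcements to which II answers $o$, with $\inf\emptyset=1$. The matrix game defined by $\psi$ has value at most $v_k$. Otherwise $(\psi-\delta)_+$ would be legal for some $\delta>0$, and the answer $o$ would make $(\psi(o)-\delta)_+$ both positive and at least $\psi(o)$, which is impossible.

Let agent 2 play optimally in this matrix game. After the outcome $o$, he extends the auxiliary play by an announcement that is answered by $o$ and has $\phi(o)\leq\psi(o)+\epsilon2^{-k-1}$. If there is none, he sets all later levels to $1$. Then $v_k+\epsilon2^{-k}$ is a bounded supermartingale. Its limit is at least $J$, since either II wins the auxiliary play or the limit is $1$. Hence $\E J\leq v+\epsilon$ against every strategy of agent 1. For small $\epsilon$ this contradicts the choice of $v$.

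\end{document}
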